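\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Est}{\mathrm{Est}}

\title{Additive Minimax Regret in Contextual Dynamic Pricing\\ with General Valuation Models and Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual dynamic pricing with binary feedback. A customer's valuation is an unknown function of the context, taken from a class $\V$, plus bounded i.i.d.\ noise with an unknown law. Gong, You and Zhang obtained regret $\Ot(\rho^{1/3}T^{2/3})$ for i.i.d.\ contexts and Lipschitz noise, where $\rho$ is the complexity of a sup-norm regression oracle for $\V$. We prove an expected regret bound of $\Ot(T^{2/3}+\sqrt{HT})$, where $H$ is the metric entropy of $\V$. Their oracle assumption implies $H=\Ot(1+\rho)$. Our bound needs no such oracle, and it allows adaptively chosen contexts and noise with atoms. For $d_0$-dimensional linear valuations, a matching lower bound shows that the minimax regret is $\tilde\Theta(T^{2/3}+\sqrt{d_0T})$. We also determine the minimax rate for H\"older valuations under Lipschitz noise. The results are statistical: our policy does not run in polynomial time.
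\end{abstract}

\section{Introduction}

A seller who posts personalized prices and observes only purchase decisions has two things to learn: how the mean valuation depends on the context, and how valuations are spread around that mean. The second task alone costs $T^{2/3}$ regret over $T$ rounds \citep{KL03}. We ask how much the first task adds.

The known $T^{2/3}$ policies estimate the mean valuation from uniformly random prices \citep{Tullii24,GYZ24,XW26}. Each such price incurs constant regret. With $n$ of them, a class of complexity $\rho$ is learned to accuracy $\sqrt{\rho/n}$, and balancing $n$ against $T\sqrt{\rho/n}$ gives the rate $\rho^{1/3}T^{2/3}$ of \citet[Theorem~1]{GYZ24}. Those authors ask whether this dependence on the complexity is optimal, and what the rate is without Lipschitz continuity.

We show that the two costs add rather than multiply, with or without Lipschitz continuity. Demand must fall to the right of an optimal price, so nearly optimal prices already carry information about shifts in the valuation. The difficulty is to use this information while the demand curve is unknown and may have jumps.

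\subsection{Contributions}

\textbf{An additive regret bound.} Theorem~\ref{thm:upper} gives regret $\Ot(T^{2/3}+\sqrt{HT})$ under realizability and boundedness alone. Under the assumptions of \citet{GYZ24}, it improves their rate to $\Ot(T^{2/3}+\sqrt{\rho T})$ (Corollary~\ref{cor:oracle}).

\textbf{Optimal dependence on the dimension.} For linear models the minimax regret is $\tilde\Theta(T^{2/3}+\sqrt{d_0T})$. This saves a factor $\min\{d_0^{1/3},(T/d_0)^{1/6}\}$ over the best earlier bound. When the contexts and the noise are both arbitrary, the exponent of $T$ also improves, from $3/4$ to $2/3$; see Table~\ref{tab}.

\textbf{Optimal rates for nonparametric models.} For $\beta$-H\"older valuations and Lipschitz noise, the minimax regret is $\tilde\Theta(T^{2/3}+T^{(d_0+\beta)/(d_0+2\beta)})$. This improves the bound $\Ot(T^{(d_0+2\beta)/(d_0+3\beta)})$ of \citet{Tullii24}.

\begin{table}[ht]
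\centering
\caption{Linear valuation models without shape conditions on the revenue. Logarithms are omitted.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Regret & Contexts & Bounded noise\\
\midrule
\citet{XW22} & $T^{3/4}$ (fixed $d_0$) & arbitrary & arbitrary\\
\citet{Tullii24} & $(d_0T)^{2/3}$ & arbitrary & Lipschitz\\
\citet{GYZ24} & $d_0^{1/3}T^{2/3}$ & i.i.d., well conditioned & Lipschitz\\
\citet{XW26} & $\mathrm{poly}(d_0)T^{2/3}$ & i.i.d., well conditioned & arbitrary\\
\midrule
Our upper bound & $T^{2/3}+\sqrt{d_0T}$ & arbitrary & arbitrary\\
Our lower bound & $T^{2/3}+\sqrt{d_0T}$ & i.i.d. & Lipschitz\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Dynamic pricing.} The closest results are those in Table~\ref{tab}. In particular, \citet{XW26} already reach $T^{2/3}$ with atoms, in polynomial time, for linear models with well-conditioned stochastic contexts. Our random discount is a variant of the conservative markdowns of \citet{XW22,XW26}. \citet{Gong26} obtain the optimal exponent of $T$ for smoother noise at fixed dimension. \citet{Fan26} prove an additive bound with a $\sqrt{d_0T}$ term, assuming smoothness of order at least two and strongly unimodal revenue. In their setting an estimation error causes a quadratic loss, whereas in ours an arbitrarily small error can cause a constant loss. \citet{Chai24} use exploration near the optimal price to obtain dimension-free regret for linear demand.

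\textbf{Contextual bandits.} We use inverse-gap weighting with online regression \citep{AL99,FR20}, and EXP4 \citep{Auer02} with implicit exploration \citep{Neu15}. Testing a forecast on simple subpopulations is the idea behind multicalibration \citep{HKRR18}. The new steps are Lemmas~\ref{lem:pivot} and~\ref{lem:count}. They show that tests of description length $O(\log^2T)$ suffice to expose lost revenue, whatever the size of $\V$.

\subsection{Notation and organization}

We write $a_+=\max\{a,0\}$ and $\Lambda=1+\lceil\log_2T\rceil$. The notation $\Ot$ and $\tilde\Theta$ suppresses constants and logarithms. Section~\ref{sec:model} states the model, Section~\ref{sec:alg} the policy, and Section~\ref{sec:regret} the regret bounds. Section~\ref{sec:disc} treats specific classes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

In round $t\le T$, the seller sees a context $x_t\in\mathcal X$, which may depend arbitrarily on the past. The customer's valuation is $v_t=u_t+\xi_t$, where $u_t=v^*(x_t)$. The noise $\xi_t$ has a fixed unknown distribution function $F$ with mean zero, and is independent of the past and of $x_t$. The seller posts $P_t\ge0$ and observes $y_t=\mathbb I\{v_t\ge P_t\}$. With $\mathsf{Rev}_t(p)=p\,\mathbb P_{\xi\sim F}(\xi\ge p-u_t)$, the regret is
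\[
\Reg(T)=\sum_{t=1}^T\Bigl(\sup_{p\ge0}\mathsf{Rev}_t(p)-\mathsf{Rev}_t(P_t)\Bigr).
\]
We keep only the first two assumptions of \citet{GYZ24}.

\begin{assumption}[Realizability]\label{a1}
The seller knows a class $\V$ that contains $v^*$.
\end{assumption}

\begin{assumption}[Boundedness]\label{a2}
For some $B_\xi>0$ and a known $B$, we have $|\xi_t|\le B_\xi$, and the functions in $\V$ take values in $\mathcal U=[B_\xi,B-B_\xi]$.
\end{assumption}

Let $H(\eta)$ be the logarithm of the size of a smallest subset of $\V$ that covers $\V$ within sup-norm distance $\eta B$. Put $H=H(1/T)$.

Except in the lower bounds, we choose units so that $B=1/2$. The letter $C$ denotes constants that depend only on $B/B_\xi$. In the upper bound we may assume that $T$ exceeds such a constant. The horizon is known; the doubling trick removes this requirement.

\section{The Algorithm}\label{sec:alg}

Fix a power of two $\eps\in[1/T,1/2]$ and let $\Z=\{\eps,2\eps,4\eps,\dots,1\}$, so $|\Z|\le\Lambda$. Algorithm~\ref{alg} has three parts. A \emph{forecaster} predicts the demand curve, and is the only part that uses $\V$. \emph{Probes} check the forecast at polylogarithmically many prices per round. \emph{Auditors} search the remaining prices for systematic errors.

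\begin{algorithm}[ht]
\caption{Pricing with Audited Forecasts}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Observe $x_t$. Compute the forecast $\hat D_t$, the greedy price $\hat p_t$ and the probe set $\mathcal P_t$.
\If{a fair coin shows heads}
\State Draw $p$ uniformly from $\mathcal P_t$. Set $p_t=p$ with probability $\eps/(\eps+\hat\Delta_t(p))$, else $p_t=\hat p_t$.
\Else
\State Draw $J$ uniformly from $\{J\in\mathcal J:\hat\tau_t\in J\}$. Let auditor $J$ choose $p_t$.
\EndIf
\State Draw $U_t\sim\mathrm{Unif}[0,\eps]$, post $P_t=(p_t-U_t)_+$, and observe $y_t$.
\State Update the forecaster and the auditors. Toss the storage coins of the groups containing $t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Forecasting the Demand Curve}

The nominal price $p_t$ may be any real number. Because of the discount $U_t$, a nominal price $p$ sells with probability
\[
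D_t(p)=S(p-u_t),\qquad S(w)=\mathbb P(\xi_1+U_1\ge w).
\]
The function $S$ is Lipschitz with constant $L_\eps=\min\{L,1/\eps\}$, where $L\le\infty$ is the Lipschitz constant of $F$. Also, $D_t=1$ on $(-\infty,0]$ and $D_t=0$ on $(1,\infty)$.

A \emph{forecast} is a nonincreasing, left-continuous function $\hat D_t:\mathbb R\to[0,1]$ with these same values outside $(0,1]$. It is computed from the past and $x_t$. Let $\hat p_t$ be the smallest maximizer of $p\hat D_t(p)$ on $[0,1]$, and define
\begin{gather*}
\hat\tau_t=\hat D_t(\hat p_t)>0,\qquad r_t=\hat p_t\hat\tau_t,\qquad \hat\Delta_t(p)=r_t-p_+\hat D_t(p)\in[0,1],\\
d_t(p)=|\hat D_t(p)-D_t(p)|,\qquad \Est=\E\sum_td_t(p_t)^2,\qquad W=\eps T+\eps^{-2}+\Est/\eps .
\end{gather*}

\begin{lemma}\label{lem:est}
For every $\eta>0$ there is a forecaster, not depending on $F$, such that for any rule choosing the nominal prices,
\[
\Est\le 2H(\eta)+2\eps^{-1}\ln(3/\eps^2)+T(2\eps+L_\eps\eta)^2 .
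\]
\end{lemma}

\subsection{Probing the Forecast}

Let $\mathcal J$ consist of the intervals $((j-1)\lambda,j\lambda]\subseteq(0,1]$, and $\mathcal I$ of the intervals $[(i-1)\ell,i\ell)\subseteq[0,2)$, where $i,j$ are integers and $\lambda,\ell\in\Z$. A \emph{group} is a pair $G=(J,I)\in\mathcal J\times\mathcal I$. We write $t\in G$ if $\hat\tau_t\in J$ and $r_t\in I$, so each round lies in at most $\Lambda^2$ groups.

When a group is fixed, $\lambda$ and $\ell$ denote the lengths of $J$ and $I$, and $\bar\tau=\max J$. Its rounds have \emph{anchor prices} $a_t=r_t/\bar\tau\in[0,1]$. At the end of its $i$-th round, a group \emph{stores} that round permanently with probability $\min\{1,\Lambda^5/i\}$, using a fresh coin.

A gate records a place where the forecast drops steeply. For $t\in G$ and $(\nu,h)\in\Z^2$, consider the pairs $(w,\theta)\in(\eps\mathbb Z)^2$ with
\begin{equation}\label{eq:gate}
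\hat D_t(a_t+w-\nu)\ge\theta+2h,\qquad \hat D_t(a_t+w+\nu)\le\theta-2h .
\end{equation}
Any such pair has $|w|\le2$ and $\theta\in[0,1]$. If one exists, the \emph{gate of type $(\nu,h)$} of round $t$ in $G$ is one that minimizes
\[
\mathrm{cost}_G(w,\theta)=\sup_{r\in I}\bigl[r-(r/\bar\tau+w)\theta\bigr].
\]
Ties are always broken by a fixed rule.

The probe set $\mathcal P_t$ contains $\hat p_t$ and $0,1/\Lambda,2/\Lambda,\dots,1$. In addition, for every group $G\ni t$ and every $s$ that either equals $t$ or is an earlier round stored by $G$, it contains:
\begin{itemize}
\item the prices $r_t/\hat\tau_s+\zeta$ for $\zeta\in\Z$;
\item the prices $a_t+w\pm\nu$ and $a_t+w\pm2\nu$, for each gate $(w,\theta)$ of $s$ in $G$, where $(\nu,h)$ is its type.
\end{itemize}
The analysis measures the quality of the forecast in round $t$ by
\[
e_t=\eps+\max_{p\in\mathcal P_t}\frac{d_t(p)^2}{\eps+\hat\Delta_t(p)} .
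\]

\begin{lemma}\label{lem:probe}
We have $\E\sum_te_t\le C\Lambda^{10}W$. Moreover, for every $t$ and $p\in\mathcal P_t$:
\begin{enumerate}
\item[(i)] $d_t(\hat p_t)\le e_t$;
\item[(ii)] $pD_t(p)\le r_t+e_t$;
\item[(iii)] if $h,M>0$, $d_t(p)\ge h$ and $r_t-p\max\{D_t(p),\hat D_t(p)\}\le Mh$, then $h\le(M+2)e_t$.
\end{enumerate}
\end{lemma}

\subsection{Auditing the Forecast}

There is one auditor for each $J\in\mathcal J$. It is active when $\hat\tau_t\in J$, and is then selected with probability $\alpha=1/(2|\Z|)$.

\textbf{Actions.} The auditor may abstain, which sets $p_t=\hat p_t$ and pays $0$. Otherwise it bets upward or downward at a price $p_t$ in the menu
\[
\{\hat p_t+j\zeta:\ \zeta\in\Z,\ j\in\mathbb Z,\ |j|\le\lambda/\eps\}.
\]
The bet pays $\pm(y_t-\hat D_t(p_t))-\hat\Delta_t(p_t)/\Lambda\in[-2,1]$. The number of actions is $K_J\le7\Lambda\lambda/\eps$.

\textbf{Experts.} An \emph{offset} is a point of $\eps\mathbb Z\cap[-16,16]$. A \emph{test} is a condition $\hat D_t(a_t+w)\ge\theta$ or $\hat D_t(a_t+w)\le\theta$, where $w$ is an offset and $\theta\in\eps\mathbb Z\cap[0,1]$. An expert consists of an interval $I\in\mathcal I$, a time $t_0\in\{0,\dots,T\}$, at most $2\Lambda$ tests, an offset $w$ and a direction. If $r_t\in I$, $t>t_0$ and all its tests hold, it bets in its direction at the menu price nearest to $a_t+w$. Otherwise it abstains. The set $\mathcal E$ of experts satisfies $\ln|\mathcal E|\le C\Lambda^2$.

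\textbf{Updates.} Let $\pi_t$ be the action of expert $\pi$, and put $\beta_J=\alpha\eps/K_J$. The auditor follows an expert drawn with probability proportional to $\exp(-\beta_J\sum_{s<t}\hat X_s(\pi_s))$, where the sum is over active rounds. Let $q_t$ be the resulting distribution on actions. The loss estimate is
\[
\hat X_t(i)=\frac{(1-\text{payoff})/3}{\alpha q_t(i)+\beta_J}\;\mathbb I\{\text{$J$ is selected and plays $i$}\}.
\]

Let $\mu_t(i)$ be the mean payoff of action $i$ given the past and $x_t$. The best total in hindsight is
\[
\Gamma_J=\max_{\pi\in\mathcal E}\sum_{t:\hat\tau_t\in J}\mu_t(\pi_t)\ge0 .
\]

\begin{lemma}\label{lem:audit}
We have $\sum_J\E\Gamma_J\le C\Lambda^5W$ and $\E\sum_t\hat\Delta_t(p_t)\le C\Lambda^6W$.
\end{lemma}

\section{Regret Analysis}\label{sec:regret}

\subsection{Upper Bounds}\label{sec:upper}

For $u\in\mathcal U$, let $R_w(u)=(u+w)S(w)$ and $R(u)=\max_{w\in\mathbb R}R_w(u)$. A maximizer $w$ is called \emph{optimal at $u$}. Each $R_w$ is a line of slope $S(w)$, so $R$ is $1$-Lipschitz.

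A valuation with mean $u$ lies in $[0,2u]$, so it is at least $u/2$ with probability at least $1/3$. Hence $R(u)\ge\kappa:=B_\xi/6$. Every optimal $w$ therefore has $u+w\in(0,1]$ and $S(w)\ge\kappa$.

Let $\Delta_t=R(u_t)-r_t$ be the revenue that the forecast overlooks. We have $\sup_p\mathsf{Rev}_t(p)\le R(u_t)$, and the discount costs at most $\eps$ per round. Thus
\begin{equation}\label{eq:decomp}
\E\Reg(T)\le\E\sum_t\bigl[\Delta_t+\hat\Delta_t(p_t)+d_t(p_t)+\eps\bigr].
\end{equation}
The main task is to bound $\sum_t\Delta_t$.

\subsubsection{Reduction to a Few Comparators}

Fix a sufficiently small power of two $c$, depending only on $\kappa$. Consider a triple $(G,w_1,z)$, where $G$ is a group, $z\in\Z$, and $w_1$ is optimal at some point of $\mathcal U$. It is \emph{admissible} if
\[
\bar\tau\ge\kappa/2,\qquad |S(w_1)-\bar\tau|\le8\lambda,\qquad \lambda\ell\le cz,\qquad \eps\le c\min\{\lambda,z\}.
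\]
It \emph{covers} round $t$ if $t\in G$ and $R_{w_1}(u_t)\ge r_t+z$.

The optimal $w$ changes with the context. However, one line recovers half of the advantage of an entire range of optimal lines over any line of well-separated slope. A Whitney decomposition of the pairs of slopes then gives the following.

\begin{lemma}\label{lem:pivot}
There is a deterministic list of admissible triples, at most $C\Lambda$ for each $J$, such that every round with $\Delta_t\ge48e_t/(c\kappa)$ is covered by a listed triple with $\Delta_t<8z$.
\end{lemma}

\subsubsection{Counting the Covered Rounds}

\begin{lemma}\label{lem:count}
Let $N$ be the number of rounds covered by a fixed admissible triple $(G,w_1,z)$, where $G=(J,I)$. Then
\[
z\,\E N\le C\Lambda^2\,\E\Bigl[1+\Gamma_J+\sum_{s\in G}e_s\Bigr].
\]
\end{lemma}

The proof first shows that many rounds of the group have almost the same demand curve relative to their anchors. An expert could profit on those rounds, but a jump in demand could erase its profit on the others. Stored gates tell the two kinds of round apart. We construct them from coarse to fine: once the rounds are separated at one scale, the auditor forces the forecast to display a gate for the next.

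\subsubsection{Regret Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} with any forecaster satisfies
\[
\E\Reg(T)\le C\Lambda^{14}\bigl(\eps T+\eps^{-2}+\Est/\eps\bigr).
\]
In particular, use Lemma~\ref{lem:est} with $\eta=1/T$, and let $\eps$ be the largest power of two not exceeding $\min\{1/2,\max\{T^{-1/3},\sqrt{H/T}\}\}$. Then
\[
\E\Reg(T)\le C\Lambda^{15}\bigl(T^{2/3}+\sqrt{HT}\bigr).
\]
\end{theorem}

\begin{remark}
We have not optimized the logarithms or the constants. The forecaster of Lemma~\ref{lem:est} enumerates a cover, and each auditor has $T^{O(\log T)}$ experts. The policy of \citet{GYZ24} is much cheaper to run, and their bound holds with high probability, whereas ours is in expectation.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

Both terms are necessary, even for i.i.d.\ contexts and Lipschitz noise. Part~(a) below uses Assouad's method. Part~(b) adapts the known construction of \citet{KL03}; see also \citet{XW22}. We include it so that both bounds hold in the same model.

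\begin{theorem}\label{thm:lower}
Let $B=1$ and $B_\xi=2/5$. For every policy, each bound below holds for some $v^*\in\V$, some i.i.d.\ context sequence and some $10$-Lipschitz $F$ satisfying Assumption~\ref{a2}.
\begin{enumerate}
\item[(a)] Let $k\le T$ and $0<\eta\le\frac1{60}\sqrt{k/T}$. If $\V$ realizes every pattern in $\{\frac12-\eta,\frac12+\eta\}^k$ on some $k$ contexts, then $\E\Reg(T)\ge\eta T/16$, even when $F$ is known.
\item[(b)] If $\{v(x):v\in\V\}\supseteq[0.5,0.6]$ for some $x$, then $\E\Reg(T)\ge T^{2/3}/320$.
\end{enumerate}
\end{theorem}

\section{Discussions}\label{sec:disc}

Claims of optimality below refer to the values of $B$, $B_\xi$ and $L$ in Theorem~\ref{thm:lower}.

\subsection{Linear Valuation Models}

\begin{corollary}\label{cor:linear}
Under Assumptions~\ref{a1} and~\ref{a2}, the minimax expected regret over linear models of dimension $d_0\le T$ is $\tilde\Theta(T^{2/3}+\sqrt{d_0T})$. If parameters and contexts lie in the Euclidean unit ball, the same rate holds for $d_0\le\sqrt T$. For $s_0$-sparse parameters, regret $\Ot(T^{2/3}+\sqrt{s_0T})$ is attainable.
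\end{corollary}

\begin{remark}
\citet{GYZ24} give a heuristic for a lower bound of $d_0^{1/3}T^{2/3}$, by adding the regrets of $d_0$ non-contextual problems, and leave the question open. Corollary~\ref{cor:linear} rules out that bound. The $d_0$ problems share one noise law, so the cost $T^{2/3}$ is paid only once.
\end{remark}

\subsection{H\"older Valuation Models}

\begin{corollary}\label{cor:holder}
Fix $d_0$, $\beta>0$ and $L$. Let $\V$ be a $\beta$-H\"older ball of $\mathcal U$-valued functions on $[0,1]^{d_0}$ that contains the constants in $\mathcal U$. Over $L$-Lipschitz $F$ satisfying Assumption~\ref{a2}, the minimax expected regret is $\tilde\Theta(T^{2/3}+T^{(d_0+\beta)/(d_0+2\beta)})$. The policy does not need to know $L$.
\end{corollary}

\subsection{Classes with an Offline Regression Oracle}

Assumption~4 of \citet{GYZ24} concerns $n$ i.i.d.\ pairs $(x,y)$, where $x$ has a fixed law and $y\sim\mathrm{Ber}(v^*(x)/B)$. It provides an estimator with $\|\hat v-v^*\|_\infty\le\sqrt{\rho/n}$ with probability at least $1-\delta$, where $\rho=\rho_\V(\delta)$.

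\begin{corollary}\label{cor:oracle}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and that for some $\delta\le1/4$ this guarantee holds for all $n$ and all $v^*\in\V$. Then $H\le C(1+\rho)\Lambda$. Hence Algorithm~\ref{alg} has expected regret $\Ot(T^{2/3}+\sqrt{\rho T})$.
\end{corollary}

\section{Conclusion}

Up to logarithms, learning the noise law costs $T^{2/3}$ and learning the valuation function costs at most a further $\sqrt{HT}$. Neither atoms nor adversarial contexts change this. It remains open whether the additive rate can be attained in polynomial time for linear models. It is also open whether the first term can be replaced by the faster rates available for smoother noise, without unimodality.

\appendix
\section{Proofs}

We write $\E_t$ for expectation given the past and $x_t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\E\sum_td_t(p_t)\le\sqrt{T\,\Est}\le W .
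\end{equation}

\subsection{Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
A model is a function $S'(p-v'(x))$. Here $v'$ belongs to the cover defining $H(\eta)$, and $S'$ is the survival function of $\xi'+U_1$, where $\xi'$ is uniform on a list of $1/\eps$ points of $\eps^2\mathbb Z\cap[-1,1]$. There are at most $K=e^{H(\eta)}(3/\eps^2)^{1/\eps}$ models.

Replacing $F$ by the uniform law on its quantiles of orders $\eps,2\eps,\dots,1$ changes $S$ by at most $\eps$. Rounding these quantiles to $\eps^2\mathbb Z$ changes it by at most another $\eps$, since $U_1$ has density $1/\eps$. So some model is uniformly within $2\eps+L_\eps\eta$ of the true demand.

The square loss on $[0,1]$ is $\frac12$-exp-concave. The exponentially weighted average with rate $\frac12$ therefore has cumulative loss at most $2\ln K$ above that of every model, on every sequence \citep[Section~3.3]{CBL06}. Use this average as $\hat D_t$ on $(0,1]$. Subtracting $\sum_t(D_t(p_t)-y_t)^2$ and taking expectations proves the bound, because the prescribed values outside $(0,1]$ have zero error.
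\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The number of rounds stored by a group is at most a sum of independent Bernoulli variables with total mean at most $\Lambda^6$. By Chernoff's bound, it exceeds $6\Lambda^6$ with probability at most $2^{-6\Lambda^6}$. There are at most $8T^2$ groups and $e_t\le T+1$, so these events contribute at most $C$ to $\E\sum_te_t$. Otherwise $|\mathcal P_t|\le C\Lambda^2\cdot\Lambda^6\cdot\Lambda^2$. The first claim now follows from the sampling rule, which gives
\[
\E_t\,d_t(p_t)^2\ge\frac{\eps(e_t-\eps)}{2|\mathcal P_t|}.
\]

For (i), $\hat\Delta_t(\hat p_t)=0$, so $d_t(\hat p_t)^2\le\eps e_t\le e_t^2$.

For (ii), we may assume that $\chi=pD_t(p)-r_t>\eps$. Then $p\in(0,1]$ and $d_t(p)\ge\chi+\hat\Delta_t(p)$, so $e_t\ge\chi$.

For (iii), we may assume that $h\ge\eps$. Again $p\in(0,1]$, so $\eps+\hat\Delta_t(p)\le h+Mh+d_t(p)\le(M+2)d_t(p)$. Thus $e_t\ge d_t(p)/(M+2)$.
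\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
We follow the implicit-exploration analysis of \citet{Neu15}. Fix $J$, write $\beta=\beta_J$, and restrict sums to the $T_J$ active rounds. Let $X_t=(1-\mu_t)/3\in[0,1]$. The usual bound for exponential weights with nonnegative losses gives, for every $\pi$,
\[
\sum_t\langle q_t,\hat X_t\rangle-\sum_t\hat X_t(\pi_t)\le\frac{\ln|\mathcal E|}\beta+\frac\beta2\sum_t\langle q_t,\hat X_t^2\rangle .
\]
With $o=\alpha q_t(i)$, we have $\E_t\hat X_t(i)=X_t(i)\,o/(o+\beta)$ and $\E_t\hat X_t(i)^2\le X_t(i)\,o/(o+\beta)^2$. Hence
\[
\E_t\langle q_t,X_t-\hat X_t\rangle\le\beta K_J/\alpha=\eps,\qquad \beta\,\E_t\langle q_t,\hat X_t^2\rangle\le\eps .
\]
Since $\beta\hat X_t\le1$ and $\exp(a)\le1+a+a^2$ on $[0,1]$, these moments also give $\E_t\exp(\beta\hat X_t(i))\le1+\beta X_t(i)$. So $\exp(\beta\sum_t(\hat X_t-X_t)(\pi_t))$ has mean at most one for every $\pi$. Jensen's inequality yields
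\[
\E\max_\pi\sum_t(\hat X_t-X_t)(\pi_t)\le\ln|\mathcal E|/\beta .
\]
Combining the three displays,
\[
\E\Gamma_J\le\E\sum_t\langle q_t,\mu_t\rangle+6\ln|\mathcal E|/\beta+5\eps\,\E T_J .
\]

Now sum over $J$. We have $\ln|\mathcal E|/\beta_J\le C\Lambda^4\lambda/\eps^2$, the lengths $\lambda$ sum to at most $\Lambda$, and $\sum_JT_J\le\Lambda T$. A bet at $p$ has mean payoff at most $d_t(p)-\hat\Delta_t(p)/\Lambda$, and the same holds for abstention with $p=\hat p_t$. Each active auditor is selected with probability $\alpha$, so
\[
\sum_J\E\Gamma_J+\frac1{\alpha\Lambda}\,\E\sum_{t:\text{ tails}}\hat\Delta_t(p_t)\le\frac1\alpha\,\E\sum_td_t(p_t)+C\Lambda^5\eps^{-2}+5\Lambda\eps T\le C\Lambda^5W ,
\]
by \eqref{eq:l1}. When the coin shows heads, the conditional mean of $\hat\Delta_t(p_t)$ is at most $\eps$. Both claims follow.
\end{proof}

\subsection{Proofs for Upper Bounds in Section~\ref{sec:upper}}

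Round an optimal price down to a multiple of $1/\Lambda$ and apply Lemma~\ref{lem:probe}(ii). This gives $r_t\ge\kappa-1/\Lambda-e_t$. For small $c$ and large $T$, it follows that
\begin{equation}\label{eq:floor}
e_t\le c\quad\Longrightarrow\quad\hat\tau_t\ge r_t\ge\kappa/2 .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:pivot}}

For $J'\in\mathcal J$, consider the pairs $(u,w)$ such that $w$ is optimal at $u\in\mathcal U$ and $S(w)$ lies in the closure of $J'$. This set is compact. If it is nonempty, fix one pair with smallest $u$ and one with largest $u$. Call these the \emph{pivots} of $J'$.

Take a round with $e_t\le c\kappa\Delta_t/48$. Let $w^*$ be optimal at $u_t$, and put $p^*=u_t+w^*$ and $\tau^*=S(w^*)$.

We claim that $|\tau^*-\hat\tau_t|\ge\kappa\Delta_t/8$. Otherwise
\[
p^*-\hat p_t=\bigl(\Delta_t-\hat p_t(\tau^*-\hat\tau_t)\bigr)/\tau^*\ge\Delta_t/2 .
\]
Choose $\zeta\in\Z\cap(\Delta_t/4,\Delta_t/2]$. The probe $p=\hat p_t+\zeta$ is at most $p^*$, so $pD_t(p)\ge(\hat p_t+\zeta)\tau^*\ge r_t+\kappa\Delta_t/8$. This contradicts Lemma~\ref{lem:probe}(ii).

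Choose powers of two $\lambda,z$ with $3\lambda\le|\tau^*-\hat\tau_t|<6\lambda$ and $\Delta_t/8<z\le\Delta_t/4$. Then $\eps\le e_t\le c\min\{\lambda,z\}$. Let $J\ni\hat\tau_t$ and $J'\ni\tau^*$ have length $\lambda$. Let $(u_1,w_1)$ be the pivot of $J'$ with smallest $u$ if $\tau^*>\hat\tau_t$, and with largest $u$ otherwise. Put $\hat w=\hat p_t-u_t$.

By Lemma~\ref{lem:probe}(i), $|S(\hat w)-\hat\tau_t|\le e_t\le\lambda$ and $|R_{\hat w}(u_t)-r_t|\le e_t$. Since $|S(w_1)-\tau^*|\le\lambda$, the choice of pivot gives
\[
\bigl(S(w_1)-S(\hat w)\bigr)(u_t-u_1)\ge\lambda|u_t-u_1| .
\]
At $u_1$, the line $R_{w_1}$ is at least as high as $R_{w^*}$ and $R_{\hat w}$. Comparing slopes therefore yields
\[
R(u_t)-R_{w_1}(u_t)\le\lambda|u_t-u_1|\le R_{w_1}(u_t)-R_{\hat w}(u_t).
\]
It follows that $R_{w_1}(u_t)-r_t\ge(\Delta_t-e_t)/2\ge z$. It also follows that $\lambda|u_t-u_1|\le2\Delta_t$, and so
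\[
|r_t-R(u_1)|\le\Delta_t+|u_t-u_1|\le24z/\lambda .
\]

Let $I\ni r_t$ have length $\ell=\min\{1,cz/\lambda\}\in\Z$. By \eqref{eq:floor} and the bounds above, $((J,I),w_1,z)$ is admissible and covers $t$. Given $J$, there are at most $15$ possibilities for $J'$, two for the pivot, and $\Lambda$ for $z$. The last display then leaves at most $48/c+2$ possibilities for $I$. List all admissible triples of this form. \qed

\subsubsection{Proof of Lemma~\ref{lem:count}}

All rounds in this proof belong to $G$. Put
\[
\tau_1=S(w_1)\ge\kappa,\qquad g_s=R_{w_1}(u_s)-r_s\le1,\qquad Q=\frac1z\Bigl(\Gamma_J+\sum_{s\in G}e_s\Bigr).
\]
Call $s$ \emph{clean} if $e_s\le cz$. At most $Q/c$ rounds are not clean. Let $M=10^5/\kappa$ and $C_1=1200(M+2)$. These two constants are fixed before $c$ is chosen.

\paragraph{Step 0: storage is representative.}
Partition the possible values of $g_s$ into at most $C\Lambda$ \emph{buckets}: $(-\infty,z/2)$ and the intervals $[(1+c)^jz/2,(1+c)^{j+1}z/2)$ for $j\ge0$. A \emph{property} requires a round to be clean, to lie in a given bucket, to come after a given time, and to satisfy at most two given tests. There are polynomially many properties in $T$, and each is decided before the round's storage coin is tossed.

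Let $\Omega$ be the following event. For every property and every $n\le T$, if at least $n/\Lambda^3$ of the first $n$ rounds of $G$ have the property, then one of the first $\lceil n/\Lambda^3\rceil$ such rounds is stored. Each of these rounds is stored with conditional probability at least $\min\{1,\Lambda^5/n\}$, so each instance fails with probability at most $\exp(-\Lambda^2)$. Thus $\mathbb P(\Omega^c)\le1/T$ for large $T$. It suffices to show that $N\le C\Lambda^2(Q+1)$ on $\Omega$.

Fix an outcome in $\Omega$. Since $\Gamma_J$ is a pathwise maximum, we may choose experts with hindsight.

\paragraph{Step 1: many rounds have the same surplus.}
If no covered round is clean, we are done. Otherwise let $t$ be the last clean covered round, and suppose it is the $n$-th round of $G$. Then $N\le n+Q/c$.

No clean round $s<t$ with $g_s<z/2$ is stored. To see this, suppose that one is, and put $\chi=u_t-u_s-(r_t-r_s)/\hat\tau_s$. By \eqref{eq:floor} and $|\tau_1-\hat\tau_s|\le9\lambda$,
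\[
z/2<g_t-g_s=\tau_1\chi+(\tau_1-\hat\tau_s)(r_t-r_s)/\hat\tau_s\le\tau_1\chi+18cz/\kappa .
\]
So $\chi\ge z/4$, and the probe $p=r_t/\hat\tau_s+z/4\in\mathcal P_t$ is at most $\hat p_s+u_t-u_s$. Lemma~\ref{lem:probe}(i) gives $D_t(p)\ge D_s(\hat p_s)\ge\hat\tau_s-cz>0$. Hence $p\le1$ and $pD_t(p)\ge r_t+\kappa z/8-cz>r_t+e_t$. This contradicts Lemma~\ref{lem:probe}(ii).

On $\Omega$, fewer than $n/\Lambda^3$ of the first $n$ rounds are therefore clean and in the lowest bucket. Among the other buckets, take one containing the most clean rounds out of the first $n$. Let $A$ be the set of those rounds. It is nonempty, and
\begin{equation}\label{eq:n}
n\le Q/c+n/\Lambda^3+C\Lambda|A| .
\end{equation}

\paragraph{Step 2: coordinates.}
Fix $s_0\in A$ and let $\gamma=g_{s_0}\in[z/2,1]$. Define
\[
w_0=w_1+u_{s_0}-a_{s_0},\qquad b_s=a_s+w_0,\qquad \delta_s=u_s+w_1-b_s,\qquad \phi(\chi)=S(w_1+\chi).
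\]
Then $|w_0|\le2$, $|\delta_s|\le2$, and
\begin{equation}\label{eq:shift}
D_s(b_s+\chi)=\phi(\chi-\delta_s).
\end{equation}
For $r\in I$ and $b=r/\bar\tau+w_0$, admissibility gives
\begin{equation}\label{eq:surplus}
|\tau_1b-r-\gamma|=|\tau_1-\bar\tau|\,|r-r_{s_0}|/\bar\tau\le16cz/\kappa\le\gamma/2 .
\end{equation}
In particular $0<b\le4/\kappa$. So for all $\theta\in[0,1]$ and $\chi\in\mathbb R$,
\begin{equation}\label{eq:cost}
r-(b+\chi)\theta\le-\gamma/2+(4/\kappa)(\tau_1-\theta)_++|\chi| .
\end{equation}
We have $g_s=\tau_1\delta_s+(\tau_1b_s-r_s)$ and $\tau_1(b_s-\hat p_s)=(\tau_1b_s-r_s)+(\hat\tau_s-\tau_1)\hat p_s$. Also $|g_s-\gamma|\le c\gamma$ on $A$. With \eqref{eq:surplus}, these give
\begin{equation}\label{eq:near}
|\delta_s|\le\gamma/640\quad(s\in A),\qquad |b_s-\hat p_s|\le(2\gamma+9\lambda)/\kappa\quad(s\in G).
\end{equation}

We use the scales $m=2,1,\frac12,\dots,m_*$, where $m_*$ is the largest power of two not exceeding $\gamma/40$. All of them satisfy $m>\gamma/80\ge z/160\ge\eps/(160c)$, so there are at most $\Lambda$ scales. Define the nondecreasing function $\omega(\chi)=\phi(-\chi)-\phi(\chi)$ for $\chi\ge0$. If $w_1$ is optimal at $u_1$ and $p_1=u_1+w_1\le1$, then $(p_1+m)\phi(m)\le p_1\tau_1$. Hence
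\begin{equation}\label{eq:slope}
\omega(m)\ge\tau_1-\phi(m)\ge\kappa m/3 .
\end{equation}

An \emph{$m$-filter} consists of a time $t_m$ and at most $2\log_2(2/m)$ tests. A round \emph{passes} if it comes after $t_m$ and satisfies the tests. We require that:
\begin{enumerate}
\item[(F1)] every round of $A$ after $t_m$ passes;
\item[(F2)] every passing round with $|\delta_s|>m$ satisfies $\omega(|\delta_s|)\le C_1e_s$.
\end{enumerate}
Time $0$ with no tests is a $2$-filter.

\paragraph{Step 3: a filter makes bets safe.}
Suppose we have an $m$-filter, and take an offset $w$ within $\eps$ of $w_0-3m$. By \eqref{eq:near}, for small $c$,
\[
|a_s+w-\hat p_s|\le(164m+9\lambda)/\kappa\le\lambda m/(2\eps).
\]
So the part of the menu with $\zeta=m/2$ has a price within $m/4$ of $a_s+w$. An expert with this offset thus bets in $[b_s-4m,b_s-2m]$. Likewise, some offset yields bets in $[b_s+2m,b_s+4m]$.

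Let $s$ be a passing round, and suppose $p\le b_s-2m$. If $|\delta_s|\le m$, then $D_s(p)\ge\phi(-m)$ by \eqref{eq:shift}. Otherwise $D_s(p)\ge\phi(|\delta_s|)\ge\phi(-m)-\omega(|\delta_s|)$. By (F2), in both cases $D_s(p)\ge\phi(-m)-C_1e_s$. Symmetrically, $D_s(p)\le\phi(m)+C_1e_s$ for $p\ge b_s+2m$.

Call a bet on a passing round \emph{favorable} if it is of one of the following kinds:
\begin{itemize}
\item upward, at $p\in[b_s-4m,b_s-2m]$, with $q:=\phi(-m)-\hat D_s(p)\ge\kappa m/12$;
\item downward, at $p\in[b_s+2m,b_s+4m]$, with $q:=\hat D_s(p)-\phi(m)\ge\omega(m)/4$.
\end{itemize}
In both cases $q\ge\kappa m/12$ and $(\tau_1-\hat D_s(p))_+\le4q$. By \eqref{eq:cost}, $\hat\Delta_s(p)\le64q/\kappa\le\Lambda q/2$ for large $T$. The mean payoff is therefore at least $q/2-C_1e_s$, where $q\ge\kappa z/1920$. An expert's total is at most $\Gamma_J$. Consequently,
\begin{equation}\label{eq:bets}
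\text{an expert whose bets are all favorable bets at most $CQ$ times.}
\end{equation}

\paragraph{Step 4: refining a filter.}
Suppose we have an $m$-filter with $m>m_*$, and write $\omega=\omega(m)$. Let $\nu=m/8$, and let $h$ be the power of two in $(\omega/1200,\omega/600]$. For small $c$, \eqref{eq:slope} gives $\nu,h\in\Z$. Choose multiples of $\eps$ with
\begin{align*}
w_{\rm L}&\in[w_0-5m,\,w_0-4m], & \theta_{\rm L}&\in[\phi(-m)-\omega/3,\,\phi(-m)-\omega/4],\\
w_{\rm R}&=w_{\rm L}+9m, & \theta_{\rm R}&\in[\phi(m)+\omega/4,\,\phi(m)+\omega/3].
\end{align*}
Call $s$ \emph{sharp} if $\hat D_s(a_s+w_{\rm L})\ge\theta_{\rm L}$ and $\hat D_s(a_s+w_{\rm R})\le\theta_{\rm R}$.

Add the test $\hat D_s(a_s+w_{\rm L})\le\theta_{\rm L}$ to the filter. Since $\hat D_s$ is nonincreasing, this gives an expert that makes only favorable upward bets. Adding $\hat D_s(a_s+w_{\rm R})\ge\theta_{\rm R}$ instead gives one that makes only favorable downward bets. By (F1) and \eqref{eq:bets}, at most $CQ$ rounds of $A$ after $t_m$ are not sharp.

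If fewer than $n/\Lambda^3$ rounds of $A$ after $t_m$ are sharp, stop the construction. In that case at most $CQ+n/\Lambda^3$ rounds of $A$ come after $t_m$. Otherwise, $\Omega$ provides a stored sharp round $s_1\in A$, later than $t_m$, with
\begin{equation}\label{eq:consume}
|A\cap(t_m,s_1]|\le CQ+n/\Lambda^3+1 .
\end{equation}
We now construct an $(m/2)$-filter with time $s_1$.

\emph{Round $s_1$ has a cheap gate.}
The function $f(w)=\max\{\hat D_{s_1}(a_{s_1}+w),\theta_{\rm R}\}$ drops by at least $\omega/3$ on $[w_{\rm L},w_{\rm R}]$. Split this interval into $36$ pieces of length $2\nu$. On some piece $[w-\nu,w+\nu]$, the drop is at least $\omega/108\ge5h$. Choose $\theta\in\eps\mathbb Z$ between $f(w+\nu)+2h$ and $f(w-\nu)-2h$. Then $(w,\theta)$ satisfies \eqref{eq:gate}, and $\theta\ge\phi(m)$. By \eqref{eq:cost} and \eqref{eq:slope}, its cost is at most $4\omega/\kappa+5m\le19\omega/\kappa$.

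From now on, let $(w,\theta)$ be the gate of type $(\nu,h)$ that the algorithm actually chose in round $s_1$. Its cost is no larger. For every $s\ge s_1$, the four prices $p\in a_s+w+\{\pm\nu,\pm2\nu\}$ are probes. If $d_s(p)>0$, then $p\in(0,1]$, and so $r_s-p(\theta-h)\le19\omega/\kappa+2\nu+h\le Mh$. At these prices, Lemma~\ref{lem:probe}(iii) gives
\begin{equation}\label{eq:cross}
d_s(p)\ge h\ \text{ and }\ \max\{D_s(p),\hat D_s(p)\}\ge\theta-h\quad\Longrightarrow\quad\omega\le C_1e_s .
\end{equation}
Since $\omega\ge\kappa z/480$, the conclusion is impossible on a clean round when $c$ is small.

\emph{The drop is real.}
Round $s_1$ is clean, so \eqref{eq:gate} and \eqref{eq:cross} force
\begin{equation}\label{eq:real}
D_{s_1}(a_{s_1}+w-\nu)\ge\theta+h,\qquad D_{s_1}(a_{s_1}+w+\nu)\le\theta-h .
\end{equation}

\emph{The new filter.}
Put $p_s^\pm=a_s+w\pm2\nu$. Set $t_{m/2}=s_1$, and add the two tests $\hat D_s(p_s^-)\ge\theta$ and $\hat D_s(p_s^+)\le\theta$.

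For $s\in A$, \eqref{eq:near} gives $|\delta_s-\delta_{s_1}|\le\gamma/320\le\nu$. By \eqref{eq:shift} and \eqref{eq:real}, $D_s(p_s^-)\ge\theta+h$ and $D_s(p_s^+)\le\theta-h$. If $s>s_1$ failed either test, the premise of \eqref{eq:cross} would hold on a clean round. This proves (F1).

For (F2), the case $|\delta_s|>m$ is inherited from the old filter. Let $s$ pass the new filter with $m/2<|\delta_s|\le m$. Then $|\delta_s-\delta_{s_1}|\ge3\nu$, and \eqref{eq:shift} and \eqref{eq:real} give two cases:
\begin{itemize}
\item if $\delta_s\le\delta_{s_1}-3\nu$, then $D_s(p_s^-)\le\theta-h$, although $\hat D_s(p_s^-)\ge\theta$;
\item if $\delta_s\ge\delta_{s_1}+3\nu$, then $D_s(p_s^+)\ge\theta+h$, although $\hat D_s(p_s^+)\le\theta$.
\end{itemize}
In either case, \eqref{eq:cross} yields $\omega(|\delta_s|)\le\omega\le C_1e_s$. This proves (F2), with the same constant $C_1$.

\paragraph{Step 5: the last scale.}
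Suppose the construction reaches an $m_*$-filter. For $p\in[b_s-4m_*,b_s-2m_*]$, \eqref{eq:cost} gives
\[
0\le\hat\Delta_s(p)\le-\gamma/2+(4/\kappa)(\tau_1-\hat D_s(p))_++\gamma/10 .
\]
So $\phi(-m_*)-\hat D_s(p)\ge\tau_1-\hat D_s(p)\ge\kappa\gamma/10$. The upward bet is thus favorable on every passing round. By (F1) and \eqref{eq:bets}, at most $CQ$ rounds of $A$ come after $t_{m_*}$.

Whether or not the construction stops early, summing \eqref{eq:consume} over the scales gives $|A|\le\Lambda(CQ+n/\Lambda^3+1)$. Then \eqref{eq:n} becomes $n\le C\Lambda^2(Q+1)+Cn/\Lambda$. For large $T$ the last term is at most $n/2$. Hence $N\le C\Lambda^2(Q+1)$ on $\Omega$. \qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:pivot}, $\sum_t\Delta_t\le C\sum_te_t+\sum8zN$, where the last sum is over the listed triples. There are at most $2/\eps$ intervals $J$, and each $\hat\tau_t$ lies in at most $\Lambda$ of them. Lemma~\ref{lem:count}, followed by Lemmas~\ref{lem:probe} and~\ref{lem:audit}, gives
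\[
\E\sum_t\Delta_t\le C\Lambda^3\Bigl(\frac2\eps+\sum_J\E\Gamma_J+\Lambda\,\E\sum_te_t\Bigr)\le C\Lambda^{14}W .
\]
Lemma~\ref{lem:audit} and \eqref{eq:l1} bound the other terms of \eqref{eq:decomp}. This proves the first claim.

For the second claim, we may assume $H\le T/4$, since the regret is at most $T$. We have $L_\eps\eta\le1/(\eps T)\le4\eps$, so Lemma~\ref{lem:est} gives
\[
W\le C\bigl(\eps T+\Lambda\eps^{-2}+H/\eps\bigr)\le C\Lambda\bigl(T^{2/3}+\sqrt{HT}\bigr). \tag*{\qedsymbol}
\]

\subsection{Proofs for Lower Bounds in Section~\ref{sec:lower}}

We use the inequality $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let the noise have survival function
\[
S_0(w)=\tfrac12\bigl(1-10(w-0.3)_+\bigr)_+^2\quad(w\ge0),\qquad S_0(-w)=1-S_0(w).
\]
This law is symmetric, supported on $[-0.4,0.4]$ and $10$-Lipschitz. Both $\sqrt{S_0}$ and $\sqrt{1-S_0}$ are $\sqrt{50}$-Lipschitz.

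Let $u\in[0.45,0.55]$ and $p^*=u+0.3$. The revenue is at most $1/4$ for $p\le u-0.3$, and equals $p/2$ on $[u-0.3,p^*]$. At $p^*+\chi$ with $0\le\chi\le0.1$, it is at most $(p^*+\chi)(1-10\chi)/2\le p^*/2-3\chi$. Beyond that it is zero. So a price $p$ has regret at least $\min\{|p-p^*|,1\}/8$. In particular, its regrets under $u=\frac12-\eta$ and $u=\frac12+\eta$ sum to at least $\eta/4$.

Draw contexts uniformly from the $k$ given points. Fix all signs of the pattern except the $i$-th, and let $\mathbb P^\pm$ be the two laws of the history. At context $i$ and a given price, let $D^\pm$ be the two purchase probabilities. Let $\mathbb P^0$ be the law obtained by using $D^0=(D^++D^-)/2$ at that context. Then
\[
\mathrm{KL}\bigl(\mathrm{Ber}(D^\pm)\,\|\,\mathrm{Ber}(D^0)\bigr)\le\bigl(\sqrt{D^+}-\sqrt{D^-}\bigr)^2+\bigl(\sqrt{1-D^+}-\sqrt{1-D^-}\bigr)^2\le400\eta^2 .
\]
The chain rule, Pinsker's inequality and the triangle inequality give
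\[
\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le2\sqrt{200\eta^2T/k}\le1/2 .
\]
The context $x_t$ is independent of the past. Given that it is the $i$-th point, the regret of round $t$, averaged over the $i$-th sign, is therefore at least $\frac12\cdot\frac\eta4\cdot\frac12$. Average over $i$ and the other signs, and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Use the constant context $x$. Let $D^0(p)=\min\{1,1/(4p)\}$ on $[0,3/4]$, continued linearly to zero at $7/8$. Its revenue never exceeds $1/4$. Split $[1/2,3/4]$ into $n=\lceil4T^{1/3}\rceil$ equal intervals $I_j$, and put
\[
D^j(p)=D^0(p)+\mathrm{dist}(p,I_j^c)/(4p).
\]
Each $D^j$ is a nonincreasing, $4$-Lipschitz survival function supported on $[1/4,7/8]$. Its mean lies in $[0.54,0.56]$. Taking this mean as $v^*(x)$ gives a valid instance, in which prices outside $I_j$ have regret at least $1/(32n)$.

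Under $D^0$, some $I_j$ receives at most $T/n$ prices in expectation. On $I_j$ we have $D^j\in[1/3,1/2]$ and $|D^j-D^0|\le1/(16n)$. So the divergence from the law of the history under $D^0$ to that under $D^j$ is at most $T/(50n^3)\le1/50$. By Pinsker's inequality, under $D^j$ the interval $I_j$ receives at most $T/4+T/10\le T/2$ prices in expectation. The regret is at least $T/(64n)\ge T^{2/3}/320$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:disc}}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The class lies in a sup-norm ball of radius $B$ in a space of dimension at most $d_0$. A volume comparison gives $H\le d_0\ln(3T)$. In the sparse case, a union over supports gives $H\le s_0\ln(3d_0T)$. Theorem~\ref{thm:upper} yields the upper bounds.

For the lower bound, take the standard basis vectors as contexts and $[0.4,0.6]^{d_0}$ as the parameter set. Apply both parts of Theorem~\ref{thm:lower}, with $k=d_0$ and $\eta=\frac1{60}\sqrt{k/T}$.

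For the unit ball with $d_0\ge2$, take $k=d_0-1$, the same formula for $\eta$, and contexts $(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $1\le i\le k$. Part~(a) uses the parameters $\sqrt2(\frac12,\pm\eta,\dots,\pm\eta)$, whose squared norm is $\frac12+k^2/(1800T)\le1$. Part~(b) needs only one unit context, and also covers $d_0=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
H\"older balls satisfy $H(\eta)=O(\eta^{-d_0/\beta})$ \citep[Theorem~2.7.1]{VW96}. Lemma~\ref{lem:est} with $\eta=\eps$ gives
\[
W=O\bigl((1+L^2)\eps T+\Lambda\eps^{-2}+\eps^{-1-d_0/\beta}\bigr).
\]
Take $\eps\asymp\max\{T^{-1/3},T^{-\beta/(d_0+2\beta)}\}$ in Theorem~\ref{thm:upper}.

For the lower bound, split the cube into $k\asymp T^{d_0/(d_0+2\beta)}$ equal subcubes. Add to the constant $1/2$ a smooth bump of either sign in each subcube, with height $\eta$ a small multiple of $k^{-\beta/d_0}\asymp\sqrt{k/T}$. All these functions lie in $\V$. Apply both parts of Theorem~\ref{thm:lower}.
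\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Let $0<r\le B$, and let $\V_0\subseteq\V$ be a finite $r/2$-separated subset of a sup-norm ball of radius $r$. With $n=\lfloor16\rho/r^2\rfloor+1$ samples, the oracle has error less than $r/4$ with probability at least $3/4$. It therefore identifies each member of $\V_0$ with that probability.

The divergence between the sample laws of two members is at most $4nr^2/(B_\xi(B-B_\xi))\le C(1+\rho)$. Fano's inequality gives $\ln|\V_0|\le C(1+\rho)$. So the part of $\V$ in any ball of radius $r$ is covered by $\exp(C(1+\rho))$ balls of radius $r/2$ centered in $\V$. Starting from $r=B$ and halving at most $\Lambda$ times gives $H\le C(1+\rho)\Lambda$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
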